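# Quantum Capacity of Wiener Phase Noise Channels with Oversampling at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum version of the oversampled Wiener phase noise channel is studied. Each symbol occupies one rectangular bosonic mode, the phase takes $L$ values per symbol ($L=\infty$ is continuous time), and the receiver keeps the whole output field. For a lossless channel with fixed linewidth $\beta$, the quantum, private and two-way assisted capacities are determined up to a term that vanishes, uniformly in $L$, as the mean photon number $N$ grows. In continuous time they equal $\frac14\log\frac{\pi N}{2\beta}+o(1)$. With pure loss of transmissivity $\eta$ and $N\ge1$, they equal $\frac14\log\min\{N,L^2,1/(1-\eta)\}$ to within a constant that depends only on $\beta$.

## I. Introduction

The phase of a free-running laser drifts like a Wiener process, and this drift limits optical links at high signal-to-noise ratio (SNR). If the phase is constant during each symbol, the capacity pre-log is 1/2 and phase modulation carries a bounded rate [1]. Ghozlan and Kramer [2] let the phase change $L$ times per symbol. They found that phase modulation adds 1/4 to the pre-log when $L$ is of order $\sqrt{\mathsf{SNR}}$. Converse bounds are given in [3], [4], and an extension to continuous time in [5]. In all of these works the signals are classical.

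In quantum information theory, phase noise is known as *bosonic dephasing*. Lami and Wilde [6] found the quantum, private and two-way capacities for finitely many modes and unlimited energy. For Gaussian phase noise these capacities are finite. Arqand and Smith [7] showed that, for memoryless channels, they still coincide under an energy constraint, where they equal an optimization over photon-number distributions. Phase diffusion between pulses is treated in [8], and dephasing with loss in [9]. These models assign a single phase to each transmitted mode. For a continuously diffusing laser beam, Wiseman [10] computed the Rényi-2 entropy rate.

We ask whether the gain found in [2] is also available to qubits. It is, and the pre-log 1/4 of phase modulation turns out to be the entire pre-log of the quantum capacity. For the lossless channel we find the constant term and its dependence on $L$. The converse allows arbitrary entangled inputs and interaction between symbols, although the channel has memory. With small loss and enough energy and time resolution, the capacities are within a constant of one quarter of the repeaterless bound $-\log(1-\eta)$ of [11].

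The reason is a duality. The receiver tracks a diffusing phase and estimates its jump at a symbol boundary with an error of order $N^{-1/4}$. The environment tracks the cumulative photon count, which also diffuses, and estimates it with an error of order $N^{1/4}$. The capacity is essentially the entropy of the second error.

Section II describes the model, and Section III states the results and two lemmas. Sections IV and V prove the lower and upper bounds without loss. Section VI treats loss, and Section VII concludes.

## II. Channel Model

We write $j=\sqrt{-1}$ and use natural logarithms. The symbol $H$ denotes von Neumann or Shannon entropy, $h$ differential entropy, and $D$ relative entropy. The symbol duration is 1. The phase noise is
$$\Theta(t)=\Theta(0)+\sigma W(t),\qquad \sigma^2=2\pi\beta,$$
where $W$ is a standard Wiener process and $\Theta(0)$ is independent and uniform on the circle. For finite $L$, time is cut into cells of length $\Delta=1/L$, and $[t]$ is the midpoint of the cell containing $t$. For $L=\infty$ we put $[t]=t$.

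The $k$-th input $A_k$ is one bosonic mode with a rectangular profile on the slot $[k-1,k)$. It first passes through a pure-loss channel of transmissivity $\eta$. The output $B_k$ is the Fock space of the whole slot, in which the number state $|n\rangle$ has the wavefunction $\psi(t_1,\dots,t_n)=1$. The phase noise multiplies every $n$-photon wavefunction by
$$\exp\Big(j\sum_{i=1}^n\Theta([t_i])\Big).\tag{1}$$
Neither party knows $\Theta$. The input photon numbers of $m$ symbols satisfy
$$\frac1m\sum_{k=1}^m\mathbb E[n_k]\le N.\tag{2}$$

Suppose that $L$ is finite, that coherent states with amplitudes $X_k$ are sent, and that each cell is measured by heterodyne detection. After scaling, the outcomes are
$$Y_k=\sqrt\eta\,X_{\lceil k/L\rceil}\Delta\,e^{j\Theta_k}+\zeta_k,$$
where the $\zeta_k$ are independent circular Gaussian variables of variance $\Delta$ and $\{\Theta_k\}$ has increments of variance $2\pi\beta\Delta$. This is the model of [2] with $\mathsf{SNR}=\eta N$. As in [2], a finite $L$ neglects the motion of the phase inside a cell. The case $L=\infty$ makes no such approximation.

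## III. Capacity at High SNR

Let $Q$ be the unassisted quantum capacity per symbol under (2), defined as in [12]. Let $K$ be the secret-key capacity when local operations and two-way classical communication (LOCC) are allowed between any two symbols. As in [13], the target of such a protocol is a private state. The private capacity and the two-way quantum capacity both lie between $Q$ and $K$.

Let $d(a)$ be the relative entropy of the wrapped Gaussian law of variance $a$ with respect to the uniform law on the circle. Define
$$R(N,L)=d\Big(\frac{\sigma^2}{L}\Big)-\frac14\int_0^1\log\Big(1+\frac{4r(1-r)L^2}{\sigma^2N}\Big)dr\tag{3}$$
for finite $L$, and let $R(N,\infty)=\frac14\log\frac{\pi N}{2\beta}$ be its limit.

**Theorem 1.** *Fix $\beta>0$ and let $\eta=1$. As $N\to\infty$, uniformly in $L\in\{1,2,\dots,\infty\}$,*
$$Q=R(N,L)+o(1),\qquad K=R(N,L)+o(1).$$

For fixed $L$ the limit is $d(\sigma^2/L)$, and for $L=1$ this agrees with [6]. The continuous-time value is attained up to $o(1)$ if and only if $L/\sqrt N\to\infty$.

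**Theorem 2.** *There is a constant $C_\beta$ such that, for all $N\ge1$, all $L$ and all $\eta\in[0,1]$, both $Q$ and $K$ are within $C_\beta$ of*
$$\frac14\log\min\Big\{N,\;L^2,\;\frac1{1-\eta}\Big\}.$$

**Corollary 1.** *Fix $\beta>0$ and $0<\eta<1$. If a classical message $M$ is encoded in arbitrary quantum states satisfying (2), then*
$$\frac1mI(M;B^m)\le\frac12\log N+\frac14\log\min\{N,L^2\}+O(1),$$
*uniformly in $m$, $L$ and $N\ge1$.*

Thus, at any fixed loss, no quantum encoding in these modes and no quantum receiver improves the pre-log 3/4 of [2].

Throughout the proofs we put $c=r(1-r)$, and all integrals in $r$ run over $(0,1)$. Note that $\int\log c\,dr=-2$. Define $\gamma=\gamma(c)>0$ and $v=v(c)$ by
$$2L\sinh\frac{\gamma}{2L}=\sigma\sqrt{\frac Nc},\qquad
v=\frac{N}{2L\sinh(\gamma/L)}=\frac{cL}{\sigma^2}\tanh\frac\gamma{2L}=\frac{c/\sigma^2}{\sqrt{L^{-2}+4c/(\sigma^2N)}},\tag{4}$$
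taking limits when $L=\infty$. Let
$$R_G=\frac12\int\log(2\pi e\,v)\,dr.$$
For finite $L$ we have $R-R_G=d(\sigma^2/L)-\frac12\log\frac{2\pi L}{e\sigma^2}$, which is nonnegative and vanishes as $L\to\infty$. For $L=\infty$ we have $R=R_G$. By passing to subsequences, it suffices to prove Theorem 1 in two cases:

- $L$ is fixed and finite, and the target is $d(\sigma^2/L)$.
- $L\to\infty$ or $L=\infty$, and the target is $R_G$.

We next describe the environment. On a given time interval, it is the space of square-integrable functions of the increments of $W$. For real $f\in L^2$, let $\xi(f)=\int f\,dW$. An orthonormal basis $\{f_i\}$ splits this space into harmonic oscillators with positions $\xi(f_i)$, and the constant function is the vacuum. Let $q(f_i)$ be the conjugate momenta, extended linearly in $f$.

The unitary $e^{j\xi(F)}$ shifts $q(f)$ by $\langle f,F\rangle$. The vector $|F\rangle=e^{j\xi(F)}$ is a product of coherent states, in which $q(f)$ has mean $\langle f,F\rangle$ and variance $\|f\|^2/4$.

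On an interval starting at time 0, the factor (1) equals $e^{jn\Theta(0)}e^{j\xi(F)}$, where
$$F(u)=\sigma\,\#\{i:[t_i]>u\}.\tag{5}$$
A flat $n$-photon wavefunction therefore leaves the environment in the state $\omega_F=\mathbb E|F\rangle\langle F|$, with independent uniform times $t_i$. Define the increasing concave function
$$s(\lambda)=\frac12\int\log\Big(1+\frac\lambda c\Big)dr.\tag{6}$$

**Lemma 1.** *Let $F$ be a random real function with $\mathbb E\|F\|^2<\infty$ and covariance operator $\Gamma$.*

1. *$H(\omega_F)\le\operatorname{tr}s(\Gamma)$, with equality if $F$ is Gaussian and finite-dimensional.*
2. *Replacing $F$ by an orthogonal projection of $F$ does not increase $H(\omega_F)$.*
3. *In finite dimension, $H(\omega_F)$ is lower semicontinuous under convergence in distribution.*

*Proof.* A single mode with position variance 1 and momentum variance $\lambda+\frac14$ has the largest entropy when it is Gaussian. With $\mu=\sqrt{\lambda+1/4}$, that entropy is
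$$(\mu+\tfrac12)\log(\mu+\tfrac12)-(\mu-\tfrac12)\log(\mu-\tfrac12)=1+\frac12\int_{-1/2}^{1/2}\log(\mu^2-x^2)\,dx=s(\lambda).$$
In finite dimension, part 1 follows from subadditivity in an eigenbasis of $\Gamma$. The map $F\mapsto|F\rangle\langle F|$ is continuous in trace norm, and entropy is lower semicontinuous. This extends part 1 to infinite dimension and proves part 3. Finally, $H(\omega_F)$ is the Holevo information of an ensemble of pure product states, so it does not increase when modes are discarded. ∎

**Lemma 2.** *Let $X$ be a real random variable with a density, and let $E$ consist of finitely many modes. Suppose that $X$ and the quadratures of $E$ have the same covariance matrix as in the following model: $(X',F')$ is jointly Gaussian, $\operatorname{Var}(X'|F')>0$, and $E$ is in the state $|F'\rangle$. Then, with $\zeta$ an independent standard Gaussian vector,*
$$h(X|E)\le\int h\big(X'\,\big|\,F'+\sqrt c\,\zeta\big)\,dr.$$

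*Proof.* We use the Gaussian extremality argument of [14]. Let $\rho$ be the given state and $\rho'$ the Gaussian one, shifted to have the same means. If $F'$ is nondegenerate, then $\log\rho'_{XE}$ and $\log\rho'_E$ are quadratic, so
$$h(X|E)_{\rho'}-h(X|E)_\rho=D(\rho_{XE}\|\rho'_{XE})-D(\rho_E\|\rho'_E)\ge0.$$
By Lemma 1 and (6),
$$h(X|E)_{\rho'}=h(X')+\operatorname{tr}s\big(\operatorname{Cov}(F'|X')\big)-\operatorname{tr}s\big(\operatorname{Cov}F'\big)=h(X')-\int I(X';F'+\sqrt c\,\zeta)\,dr.$$
In the degenerate case, displace $E$ by independent Gaussian noise, which cannot decrease $h(X|E)$, and let its variance tend to zero. ∎

## IV. Lower Bound on Capacity

Let $\eta=1$. Call $T$ a *grid time* if it is a multiple of $1/L$, or rational when $L=\infty$. Let $S(T)$ be the entropy of the output on $[0,T)$ when every input is the coherent state of amplitude $\sqrt N$.

We first bound $S(T)$ from above. Since $\Theta(0)$ is uniform, the output is block diagonal in its photon number $n$, which is Poisson with mean $NT$. Given $n$, the output and the environment have the same entropy. Hence
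$$S(T)=H(n)+\mathbb E\big[H(\omega_{F_n})\big],\tag{7}$$
where $F_n$ is (5) with $n$ uniform points in $[0,T)$.

The function $F_n$ has the covariance of a Brownian bridge, sampled at the cell boundaries if $L$ is finite. In the sine basis, its nonzero eigenvalues are $\lambda_i n/(NT)$, where
$$\lambda_i=\frac{\sigma^2N}{4L^2\sin^2(\pi i/(2LT))},\quad 1\le i<LT,$$
or $\lambda_i=\sigma^2NT^2/(\pi i)^2$ when $L=\infty$. We use the identity
$$\prod_{i=1}^{p-1}\Big(2\cosh x-2\cos\frac{\pi i}p\Big)=\frac{\sinh px}{\sinh x}$$
with $p=LT$ and $x=\gamma/L$, or Euler's product for $\sinh$ when $L=\infty$. Together with (4), it gives $\prod_i(1+\lambda_i/c)=2v\sinh(\gamma T)/(NT)$. Therefore
$$G(T)\equiv\sum_i s(\lambda_i)=\frac12\int\Big[\gamma T+\log\frac{v}{NT}+\log\big(1-e^{-2\gamma T}\big)\Big]dr.\tag{8}$$
Lemma 1 and Jensen's inequality give $S(T)\le H(n)+G(T)$.

The output is stationary under grid shifts, so strong subadditivity makes $S$ concave on grid times. Thus $\bar S=\lim_{T\to\infty}S(T)/T$ exists and $S(T)-\bar ST$ is nondecreasing. Since $H(n)=O(\log T)$, we obtain
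$$\bar S\le\frac12\int\gamma\,dr.\tag{9}$$

Next, we construct a code. The receiver rotates each block of $m$ symbols by an independent uniform phase, which makes the channel memoryless from block to block. For a memoryless channel whose output entropy is bounded under the photon constraint, the coherent information of every input obeying the constraint is achievable [12]. The entropy condition holds here: pinch each output in photon number and apply Lemma 1 as above.

In each slot we send half of $\sum_n\sqrt{p_n}\,|n\rangle_{A'}|n\rangle_A$, where $p$ is Poisson with mean $N$. The inputs are then coherent states with independent uniform phases, so $H(B^m)=mS(1)$. The joint input is obtained from unrandomized coherent states by copying the photon numbers to $A'^m$. This isometry commutes with (1), so $H(A'^mB^m)=S(m)$. Letting $m\to\infty$ gives
$$Q\ge S(1)-\bar S\ge S(T)-\bar ST\tag{10}$$
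for every grid time $T\le1$.

Suppose that $L$ is fixed. By concavity, $S(\Delta)-\bar S\Delta\ge2S(\Delta)-S(2\Delta)$, which is the mutual information between two adjacent cells. As in the two-sample receiver of [2], measure both cells by heterodyne detection and keep the phases. As $N\to\infty$, these converge in distribution to the true phases, whose mutual information is $d(\sigma^2/L)$. Data processing and lower semicontinuity give $S(1)-\bar S\ge d(\sigma^2/L)-o(1)$.

Suppose now that $L\to\infty$ or $L=\infty$. We will choose $T$ so that
$$S(T)\ge\frac12\log(2\pi eNT)+G(T)-o(1).\tag{11}$$
Then (8)–(10) yield
$$S(1)-\bar S\ge R_G+\frac12\int\log\big(1-e^{-2\gamma T}\big)dr-o(1).\tag{12}$$
Put $\kappa=\sigma\sqrt N/L$. Since $c\le1/4$, we have $\gamma\ge2L\operatorname{arsinh}\kappa$ for finite $L$, and $\gamma\ge2\sigma\sqrt N/\sqrt{1+\kappa^2}$ for all $L$. Along a subsequence, one of the following holds.

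1) *$\kappa\to\infty$.* Take $T=\Delta$. Then $G(T)=0$ and $NT\to\infty$, so (11) follows from (7) and the asymptotic entropy of the Poisson law. Moreover, $\gamma T\to\infty$ uniformly in $r$.

2) *$\kappa\le\kappa_0$.* Fix $\tau>0$ and take a grid time with $\tau\le\sigma\sqrt NT\le\tau+\kappa_0+1$. Then $T\to0$, $NT\to\infty$, and $n/(NT)\to1$ in probability. Also $\lambda_i\le(\tau+\kappa_0+1)^2/(4i^2)$, where absent eigenvalues are set to zero.

The function $F_n$ is a sum of $n$ i.i.d. terms of norm at most $\sigma\sqrt T\to0$. Fix $b$, and pass to a subsequence on which $\lambda_1,\dots,\lambda_b$ converge. By the Lindeberg theorem, whenever $n/(NT)\to1$, the first $b$ eigen-coordinates of $F_n-\mathbb EF_n$ converge to independent Gaussian variables with the limiting variances. Centering acts unitarily on $\omega_{F_n}$, so Lemma 1 and Fatou's lemma give
$$\mathbb E\big[H(\omega_{F_n})\big]\ge\sum_{i\le b}s(\lambda_i)-o(1).$$
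By (6), $s(\lambda)=O(\lambda^{2/3})$, so the remaining terms of $G(T)$ are uniformly small for large $b$. This proves (11). Finally, $\gamma T\ge2\tau/\sqrt{1+\kappa_0^2}$, and $\tau$ is arbitrary.

In both cases the integral in (12) can be made arbitrarily small. We have shown that, uniformly in $L$,
$$Q\ge S(1)-\bar S\ge R(N,L)-o(1).\tag{13}$$

## V. Upper Bound on Capacity

Let $\eta=1$ and $N\ge1$, and fix an adaptive protocol with $m$ symbols.

*Step 1: a reference protocol.* For memoryless dephasing channels, converses are obtained in [15], [7] by comparison with complete dephasing. We extend this comparison so that it also acts on the channel memory.

Let $Z$ denote all systems of both parties just after slot $k$. Let $\rho_k$ be the joint state of $Z$ and the classical variable $\Theta(k)\bmod2\pi$. The map $\mathcal T_k$ draws a uniform angle $\Phi$, rotates $B_k$ by $\Phi$, and adds $\Phi$ to $\Theta(k)$. Let $\tilde\rho_k$ be the state obtained by running the same protocol with $\mathcal T_i$ applied after every slot $i\le k$. We have
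$$\begin{aligned}
D(\rho_k\|\tilde\rho_k)&\overset{(a)}=D(\rho_k\|\mathcal T_k\rho_k)+D(\mathcal T_k\rho_k\|\tilde\rho_k)\\
&\overset{(b)}\le\delta_k+D(\rho_{k-1}\|\tilde\rho_{k-1}),
\end{aligned}\tag{14}$$
where $\delta_k\equiv D(\rho_k\|\mathcal T_k\rho_k)$. Step $(a)$ is the chain rule for a group average [16], which applies because $\tilde\rho_k$ is invariant. Step $(b)$ is data processing: by the Markov property of $\Theta$, one channel maps $\rho_{k-1}$ to $\mathcal T_k\rho_k$ and $\tilde\rho_{k-1}$ to $\tilde\rho_k$.

In the reference protocol each slot has an independent uniform phase. The channel then breaks entanglement, and the final state is separable. Suppose the true final state has fidelity $1-\epsilon$ with a private state whose key has $k_0$ nats. It passes the associated privacy test with probability at least $1-\epsilon$, whereas a separable state passes with probability at most $e^{-k_0}$ [17]. Hence
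$$(1-\epsilon)k_0-\log2\le D(\rho_m\|\tilde\rho_m)\le\sum_{k=1}^m\delta_k.\tag{15}$$
We have $\delta_1=0$ because $\Theta(0)$ is uniform.

*Step 2: reduction to two slots.* Fix $k\ge2$, and shift time so that slots $k-1$ and $k$ are $[-1,0)$ and $[0,1)$. Apply the rotation by $\Phi$, and define
$$\Theta'=\Theta(1)+\Phi\bmod2\pi,\qquad\mathcal G=\big(\Theta',\{\Theta(t)\}_{t\le-1}\big).$$
Then $\mathcal G$ is independent of the increments of $W$ on $[-1,1]$. Put $V=\sigma\xi(1)=\sigma(W(1)-W(-1))$ and $\bar V=V\bmod2\pi$. Since $\Phi=\Theta'-\Theta(-1)-V$ modulo $2\pi$,
$$\delta_k=I(\Phi;Z\Theta')\le I(\Phi;Z\mathcal G)=\mathbb E[\delta(\mathcal G)],\qquad
\delta(\mathcal G)\equiv D\big(\rho_{\bar VZ|\mathcal G}\,\big\|\,\mathrm{unif}\otimes\rho_{Z|\mathcal G}\big).$$

The phase applied at time $t$ is $\Theta(-1)+\sigma(W([t])-W(-1))$ in the left slot and $\Theta'-\sigma(W(1)-W([t]))$ in the right slot. For finite $L$, the increment of $W$ over $[-\Delta/2,\Delta/2]$ enters $V$ but neither of these phases. Conditioning on the other increments gives $\delta(\mathcal G)\le d(\sigma^2/L)$, and so
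$$K\le d(\sigma^2/L).\tag{16}$$
This settles the case of fixed $L$.

For general $L$, fix $\mathcal G$. Enlarge $Z$ so that the state before the left slot is pure and the operation between the slots is an isometry. This cannot decrease $\delta(\mathcal G)$. Now $Z$ and the environment of $[-1,1]$ are in a pure state, and the environment is displaced by
$$F(u)=\begin{cases}\sigma\,\#\{\text{left photons with }[t_i]>u\},&u<0,\\-\sigma\,\#\{\text{right photons with }[t_i]\le u\},&u>0.\end{cases}$$

*Step 3: choice of modes.* Call an absolutely continuous function $y$ on $[0,1]$ *admissible* if
$$y'\in L^2,\qquad y(0)=1,\qquad y(1)=0,\qquad\int_0^1y([t])\,dt=0.$$
For such $y$, put $w(u)=-y'(|u|)/2$ on $[-1,1]$. Then $\langle w,1\rangle=1$, $\|w\|^2=\frac12\int y'^2$, and
$$\langle w,F\rangle=\frac\sigma2\sum_{\text{left}}y\big(|[t_i]|\big)-\frac\sigma2\sum_{\text{right}}y([t_i]).\tag{17}$$

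The midpoint rule overestimates the integral of a concave function, so $\int_0^1[t](1-[t])\,dt\ge1/6$. Therefore $y_0(t)=1-t-a_0t(1-t)$ is admissible for some $a_0\in[0,3]$, and $\|w_0\|^2\le8$. Extend $y_0$ to a sequence $y_0,y_1,\dots$ that is dense among admissible functions in the norm $\|y'\|$.

Fix $b$, and let $\mathcal H$ be the span of the left and right halves of $w_0,\dots,w_b$. Let $g$ be the projection of the constant function 1 onto $\mathcal H$. Since $\langle w_0,g\rangle=1$, we have $\|g\|^2\ge1/8$. Let $E$ consist of the modes in $\mathcal H_1=\mathcal H\cap g^\perp$, and define
$$P=\frac{q(g)}{\sigma\|g\|^2}.$$
Both $P$ and $V$ act on modes outside $E$, and $e^{jV}$ shifts $P$ by 1.

*Step 4: an uncertainty relation.* We follow the relative entropy method of [18]. Fix $u\in[0,1)$, let $J_u=\lfloor P+u\rfloor$, and let $\mathcal P$ be the pinching by the spectral projections of $J_u$. Let $\rho$ be the state of all systems except $E$.

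For each integer $\ell\ne0$, the operator $e^{j\ell V}$ changes $J_u$. Its product with any observable of $Z$ therefore has zero expectation in $\mathcal P\rho$. So in $\mathcal P\rho$ the angle $\bar V$ is uniform and independent of $Z$, and the marginal of $Z$ is unchanged. Hence
$$\delta(\mathcal G)\overset{(a)}\le D(\rho\|\mathcal P\rho)=H(\mathcal P\rho)-H(\rho)\overset{(b)}=H(J_u|E),$$
where $(a)$ is data processing and $(b)$ holds because the global state is pure. The entropies are finite because $P$ and the quadratures of $E$ have finite second moments.

Let $U$ and $U'$ be independent and uniform on $[0,1)$, and put $X=J_U-U+U'$. Then $X-P$ is independent of $(P,E)$ and has variance $1/6$. Averaging over $u$ gives
$$\delta(\mathcal G)\le H(J_U|E,U)=h(X|E,U)\le h(X|E).\tag{18}$$

*Step 5: second moments.* The environment of each slot, taken alone, is in a state $\omega_F$ with a random number of independent uniform photon times. Adaptation can correlate the two environments, but they are in a product state given the photon number $n_k$ of the right slot. By admissibility, every quadrature in the right half of $\mathcal H$ has zero mean given $n_k$. Thus all covariances between the two halves vanish.

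It follows that Lemma 2 applies to (18) with the following Gaussian model. The vector $F^G\in\mathcal H$ has independent halves with the true covariances, $F'$ is its projection onto $\mathcal H_1$, and
$$X'=\frac{\langle g,F^G\rangle}{\sigma\|g\|^2}+\text{independent noise of variance }\frac1{4\sigma^2\|g\|^2}+\frac16.$$
The noise variance is at most $C_0\equiv2/\sigma^2+1/6$.

For $i\le b$, the vector $\tilde w_i=w_i-g/\|g\|^2$ lies in $\mathcal H_1$ and has norm at most $\|w_i\|$. Estimate $X'$ by $-\langle\tilde w_i,F'+\sqrt c\,\zeta\rangle/\sigma$. By (17), the error variance is at most $\Psi_c(y_i,\bar N)+C_0$, where $\bar N=\frac12\mathbb E[n_{k-1}+n_k|\mathcal G]$ and
$$\Psi_c(y,N)=\frac N2\int_0^1y([t])^2\,dt+\frac c{2\sigma^2}\int_0^1y'(t)^2\,dt.$$
Therefore
$$\delta(\mathcal G)\le\frac12\int\log\Big(2\pi e\big(\min_{i\le b}\Psi_c(y_i,\bar N)+C_0\big)\Big)dr.$$
The right side is positive, increasing and concave in $\bar N$. We average over $\mathcal G$ and $k$, use (2), and let $b\to\infty$ to obtain
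$$\frac1m\sum_k\delta_k\le\frac12\int\log\Big(2\pi e\big(\inf_y\Psi_c(y,N)+C_0\big)\Big)dr,\tag{19}$$
where the infimum is over admissible $y$.

*Step 6: the estimator.* Put $x=\gamma/(2L)$. For finite $L$, let $y_*$ be the piecewise linear function on $[0,\infty)$ with $y_*(0)=1$ and $y_*(t)=e^{-\gamma t}/\cosh x$ at the cell midpoints. For $L=\infty$, let $y_*(t)=e^{-\gamma t}$ and $x=0$. Extending both integrals to $[0,\infty)$, summing geometric series and using (4) gives
$$\Psi_c(y_*,N)\le\frac v{2\cosh^2x}+\frac v2\big(1+\tanh^2x\big)=v.$$
In the same way,
$$y_*(1)\le a\equiv\int_0^1y_*([t])\,dt\le\frac1{2\sigma\sqrt N}.$$
Hence $y_*-\chi$ is admissible for $\chi(t)=y_*(1)\,t+a't(1-t)$ with some $a'\in[0,6a]$. Since $|\chi|\le3a$ and $|\chi'|\le7a$, the quantity $\Psi_c(\chi,N)$ is bounded in terms of $\beta$ alone. The triangle inequality for $\sqrt{\Psi_c}$ turns (15) and (19) into
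$$K\le R_G+\int\log\Big(1+\frac{C_1}{\sqrt v}\Big)dr,\tag{20}$$
where $C_1$ depends only on $\beta$. The same bound holds for $\frac1mD(\rho_m\|\tilde\rho_m)$.

By (4), $v(c)\ge4c\,v(1/4)$, and $v(1/4)\to\infty$ when $N$ and $L$ both tend to infinity. The integral in (20) then vanishes by dominated convergence. Together with (13) and (16), this proves Theorem 1. ∎

The proof also gives the von Neumann entropy rate of the laser beam considered in [10]. For $L=\infty$, (9) reads $\bar S\le\frac\pi2\sigma\sqrt N$. Conversely, (10) gives $\bar ST\ge S(T)-K$. Inserting (8), (11) and (20) and letting $\tau\to\infty$ shows that $\bar S\sim\frac\pi2\sigma\sqrt N$.

## VI. Channels with Loss

In this section $O(1)$ and $C$ depend only on $\beta$ unless stated otherwise. By (4), both $R_G$ and the right side of (20) equal $\frac14\log\min\{N,L^2\}+O(1)$ for $N\ge1$.

We begin with the lower bound of Theorem 2. Use the code of Section IV with mean photon number $N'=\min\{N,1/(1-\eta)\}$. In each slot, the numbers of surviving and lost photons are independent Poisson variables. The lost number has mean at most 1 and hence entropy at most $\log4$. Given the lost numbers, the state of $A'^mB^m$ is the lossless state for $\eta N'$, up to a shift of $A'^m$. The coherent information per symbol thus drops by at most $\log4$, and (13) gives
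$$Q\ge R(\eta N',L)-O(1)$$
when $N'$ exceeds a constant. In that case $\eta\ge1/2$, and the claimed bound follows from $R\ge R_G$. For bounded $N'$ it follows from $Q\ge0$.

For the upper bound, (20) remains valid because the transmitter could apply the loss itself. It remains to prove that
$$K\le\frac14\log\frac1{1-\eta}+O(1).\tag{21}$$
For the same reason we may assume $1/2\le\eta<1$.

The process $\Theta$ is the sum of its linear interpolation between integer times and independent Brownian bridges, one per slot. The receiver could apply the interpolated part itself. It therefore suffices to treat the memoryless channel with the bridge alone. For a memoryless channel, $K$ is at most the supremum, over pure inputs on $A'A$ obeying the photon constraint, of the squashed entanglement of $A'B$ [19], [13]. The latter is at most $\frac12I(A';B|E')$ for any extension $E'$.

We split the environment symmetrically, as in [19]. The lost photons are divided evenly between two modes $O_1$ and $O_2$. The bridge is the sum of two independent bridges with parameter $\sigma'=\sigma/\sqrt2$ and environments $E_1$ and $E_2$. We take $E'=O_1E_1$.

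It suffices to consider inputs $\sum_n\sqrt{p_n}|n\rangle_{A'}|n\rangle_A$. Indeed, copying the photon number of any pure input to an additional register produces an input of this form. A canonical phase measurement of that register restores the original input up to a known rotation, which acts by local unitaries on $B$, $O_1$ and $O_2$. By data processing and the chain rule, copying cannot decrease $I(A';B|E')$.

By purity and symmetry, for any measurement outcome $Y$ of $E_1$,
$$\frac12I(A';B|O_1E_1)=\frac12\big[H(A'|O_1E_1)+H(A'|O_2E_2)\big]\le H(A'|O_1Y).$$
Let $n'$, $\ell_1$ and $\ell_2$ be the photon numbers of $B$, $O_1$ and $O_2$, and put $\nu=n'+\ell_2$. The outcome $Y$ depends on these numbers only through $n'$. Given $(n',\ell_2)$, the state of $A'O_1$ is
$$\sum_\ell\sqrt{\Pr\{\ell_1=\ell\,|\,\nu\}}\;|\nu+\ell\rangle|\ell\rangle.$$
These vectors are orthogonal for different $\nu$, and their marginals on $O_1$ are diagonal. Hence
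$$H(A'|O_1Y)=H(\nu|Y)-H(\ell_1|Y).\tag{22}$$

The measurement must work at every scale of $n$. For $i\ge0$, put
$$\tau_i=2^{-i/2}/8,\qquad f_i(t)=\min\{1,\;t/\tau_i,\;(1-t)/\tau_i\}.$$
Since $[t]\ge t/2$, and symmetrically at the other end of the slot, $f_i([t])=1$ outside a set of measure $4\tau_i$. Thus $\mu_i=\int_0^1f_i([t])\,dt\ge1/2$.

Let $Y$ consist of the commuting observables $\hat n_i=q(f_i')/(\sigma'\mu_i)$. The bridge displaces $E_1$ by (5), with $\sigma'$ in place of $\sigma$, minus a constant. Since $f_i(0)=f_i(1)=0$, the shift of $q(f_i')$ is $\sigma'$ times the sum of $f_i([t])$ over the photon times. Given $n'$, the estimate $\hat n_i$ therefore has mean $n'$ and variance at most
$$16\tau_in'+\frac4{\sigma^2\tau_i}.\tag{23}$$

Let $\iota=\lfloor\log_2(n+1)\rfloor$ and $\hat n=\max\{\hat n_0/\eta,0\}$. By (23), $\mathbb E[(\hat n-n)^2|n]\le C(n+1)$. If $\hat n\ge n/2$, then $|\log\frac{\hat n+1}{n+1}|\le\frac{2|\hat n-n|}{n+1}$. The opposite event has probability at most $C/(n+1)$, and on it the same logarithm is at most $\log(n+1)$ in modulus. So $Y$ determines $\iota$ with bounded mean absolute error, and $H(\iota|Y)=O(1)$.

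Put $\varepsilon=(1-\eta)/2$. Given $n$, the variable $\ell_2-\varepsilon n'/\eta$ has mean zero and variance at most $(1-\eta)n$. With (23), this gives
$$\mathbb E\Big[\big(\nu-(1+\varepsilon/\eta)\hat n_\iota\big)^2\,\Big|\,\iota\Big]\le C\big(2^{\iota/2}+(1-\eta)2^\iota\big).$$
An integer variable with second moment $a$ has entropy at most $\frac12\log(2\pi e(a+\frac1{12}))$. Writing $z=n+1$, we obtain
$$H(\nu|Y)\le H(\iota|Y)+H(\nu|Y,\iota)\le\frac12\mathbb E\log\big(\sqrt z+(1-\eta)z\big)+O(1).\tag{24}$$
On the other hand,
$$H(\ell_1|Y)\ge H(\ell_1|n,n')\overset{(a)}\ge\frac12\mathbb E\log(1+n-n')\overset{(b)}\ge\frac12\mathbb E\log\max\{1,(1-\eta)z\}.\tag{25}$$
Step $(a)$ holds because a fair binomial law with $p$ trials has no atom larger than $(p+1)^{-1/2}$. Step $(b)$ follows from Jensen's inequality and $\mathbb E[(1+n-n')^{-1}|n]\le1/((1-\eta)z)$. For every $z>0$,
$$\frac{\sqrt z+(1-\eta)z}{\max\{1,(1-\eta)z\}}\le\frac1{\sqrt{1-\eta}}+1.$$
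Thus (22), (24) and (25) imply (21), which proves Theorem 2. ∎

Finally, we prove Corollary 1. Regard the encoder and the loss as a protocol for the lossless channel. The reference state $\tilde\rho$ of Section V is then $\rho$ with every $B_k$ pinched in photon number. We have
$$I(M;B^m)\le D(\rho_{MB^m}\|\rho_M\otimes\tilde\rho_{B^m})=D(\rho_{MB^m}\|\tilde\rho_{MB^m})+I(M;B^m)_{\tilde\rho}.$$
By the remark after (20), the first term is at most $m(\frac14\log\min\{N,L^2\}+O(1))$. The second is at most $\sum_kI(n_k;n_k')$, where $n_k'$ is the number of surviving photons.

An auxiliary output law proportional to $(n'+1)^{-1/2}e^{-n'/N}$ gives
$$H(n_k')\le\log\big(1+\sqrt{\pi N}\big)+\frac12\mathbb E\log(n_k+1)+\frac{\mathbb E[n_k]}N.$$
The largest atom of the binomial law with parameters $(n,\eta)$ is at most $C_\eta/\sqrt{n+1}$. Therefore $H(n_k'|n_k)\ge\frac12\mathbb E\log(n_k+1)-\log C_\eta$. Subtracting and using (2) proves the corollary. ∎

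## VII. Conclusion

For rectangular pulses and no loss, we determined the quantum, private and two-way capacities of the oversampled Wiener phase noise channel up to a term that vanishes at high photon number. They are bounded for each fixed $L$ and equal $\frac14\log\frac{\pi N}{2\beta}+o(1)$ in continuous time. With pure loss, they stop growing, up to a constant, once about one photon is lost per symbol. The constant term for lossy channels remains open. So does the capacity with a receive filter that discards part of the continuous-time field.
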